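\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ot}{\otimes}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}

\title{Every Entangled Quantum Property Tester\\ Has a Subquadratic Unentangled Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entangled measurements are known to reduce the copy complexity of many particular quantum testing problems. We ask how much they can save on an arbitrary one. If a property of $d$-dimensional states can be tested by a joint measurement of $N$ copies, then classical shadows test it with $O(dN^2)$ single-copy measurements. We show that this is optimal, up to logarithmic factors, for nonadaptive measurements.

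Our main result is that one round of adaptivity beats this bound for every property: $O(dN^{5/3}\log(dN))$ single-copy measurements suffice. We also show that for $\log^2 d\lesssim N\le d^2$ some properties require $\Omega(dN^{3/2}/\log d)$ measurements, however adaptively they are chosen. So the advantage of entanglement that remains after paying a factor $d$ is polynomial in $N$, with exponent strictly between one and two. The main tool is a de Finetti theorem in fidelity for single-copy measurements, whose rate is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}

We study the cost of giving up entanglement in quantum property testing. A \emph{property} is a pair $(\mathcal S_0,\mathcal S_1)$ of disjoint sets of $d$-dimensional states. A tester receives copies of an unknown $\rho\in\mathcal S_b$ and must output $b$ with probability at least $2/3$. An \emph{entangled} tester may measure all its copies jointly. An \emph{unentangled} tester measures them one at a time and keeps no quantum memory. It is \emph{nonadaptive} if its POVMs are chosen in advance, possibly at random, and \emph{adaptive} if they may depend on earlier outcomes.

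Bubeck, Chen and Li \cite{BCL20} showed that adaptive unentangled testers are weaker than entangled ones, and several such gaps are now known precisely. For mixedness testing the ratio of the two copy complexities is $\Theta(\sqrt d)$ \cite{OW15,CHLL22}. For tomography \cite{OW16,CHLLS23} and for estimating all Pauli observables \cite{HKP21,CCHL21} it is $\widetilde\Theta(d)$. Each of these results rests on an analysis of the particular problem.

An experimenter who has an entangled tester and no quantum memory needs the converse statement: \emph{if some joint measurement of $N$ copies tests a property, how many unentangled measurements are enough?} Two general answers follow from standard tools. One can learn $\rho$ to infidelity $O(1/N)$ with $\widetilde O(d^3N)$ copies \cite{CHLLS23,FO24}. Or one can estimate the acceptance probability of the tester from $O(dN^2)$ classical shadows \cite{HKP20}. The second bound is the better one when $N\le d^2$, the regime in which testing is cheaper than learning. The examples above suggest that the truth might be $\widetilde O(dN)$.

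We first show that without adaptivity, shadows cannot be improved.

\begin{theorem}\label{thm:nonadaptive}
Every property that has an entangled tester with $N$ copies has a nonadaptive unentangled tester with $O(dN^2)$ copies. For all large $d$ and $C\log^2d\le N\le d^2$, some such property requires $\Omega(dN^2/\log^2d)$ copies in this model.
\end{theorem}

Our main result is that a single round of adaptivity lowers the exponent, with no assumption on the tester or the state.

\begin{theorem}\label{thm:main}
Fix a constant $\beta>0$. For every Hermitian $T$ on $(\C^d)^{\ot N}$ with $\|T\|\le1$, there is an algorithm that makes
\[
O\big(dN^{5/3}\log(dN)\big)
\]
unentangled measurements, in two nonadaptive batches, and for every state $\rho$ estimates $\Tr(T\rho^{\ot N})$ to within $\beta$ with probability at least $1-\beta$. In particular, every property that has an entangled tester with $N$ copies has an unentangled tester with this many copies.
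\end{theorem}

Finally, the guess $\widetilde O(dN)$ is false, even with unlimited adaptivity.

\begin{theorem}\label{thm:lower}
For all large $d$ and $C\log^2d\le N\le d^2$, there is a property that has an entangled tester with $N$ copies, and for which every adaptive unentangled tester needs $\Omega(dN^{3/2}/\log d)$ copies.
\end{theorem}

We do not close the gap between the exponents $3/2$ and $5/3$. Our results concern copy complexity only, and the algorithm of Theorem~\ref{thm:main} is not computationally efficient.

The technical core is the following theorem. Draw $\rho$ from a prior and measure $t$ copies with the uniform POVM. Let $\omega^{(t)}_n$ be the posterior mean of $\rho^{\ot n}$, which is the state of $n$ unmeasured copies given the outcomes.

\begin{theorem}\label{thm:definetti}
For every prior, every $n\ge 1$ and every $M\ge dn$, if $t$ is uniform in $\{0,\dots,M-1\}$ then
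\[
\E\Big[1-F\big(\omega^{(t)}_{n+1},\ \omega^{(t)}_1\ot\omega^{(t)}_n\big)\Big]\le C\,\frac{dn}{M}\log^3M .
\]
\end{theorem}

The rate $dn/M$ is optimal for $C\le n\le d^2$, even if the measurements may be adaptive (Appendix~\ref{app:optimal}).

\subsection{Overview of our techniques}

\paragraph{Noise-tolerant tests are cheap to simulate}
Suppose a test on $n$ copies works on the noisy state $(1-\alpha)\rho+\alpha I/d$. Then $O(dn/\alpha)$ shadows simulate it, because the statistical error of the shadows is dominated by the noise that the test already tolerates. Every $N$-copy test tolerates $\alpha\approx1/N$, which explains the bound $dN^2$. A test may tolerate no more than this, since it may check that no copy lands in some subspace that $\rho$ avoids. Call such a subspace a \emph{hole}. An entangled tester can locate a hole coherently, using its other copies as a program, without ever learning a description of it.

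\paragraph{Noise that avoids the holes}
By the minimax theorem we may assume that $\rho$ comes from a known prior. We spend $\widetilde O(dN/\nu)$ copies to compute the posterior mean $\sigma$. This need not be close to $\rho$. However, by Theorem~\ref{thm:definetti}, $\sigma$ puts weight only $O(\nu)$ on any hole that $2N$ copies can locate. We use this to rebuild the test, one register at a time, so that it tolerates the noise $\sigma$ at the much larger rate $\eta\approx 1/(N\nu)$. A measurement tailored to $\sigma$ then simulates the new test with $O(dN/(\eta\sqrt\nu))$ copies. Taking $\nu\approx N^{-2/3}$ balances the two stages. Without the factor $\sqrt\nu$ in the last step, the same balance would give the exponent $3/2$.

\paragraph{Fragile and robust correlations}
The usual chain rule proof of a de Finetti theorem controls the trace distance, and so gives only a square-root rate for the weight of a hole. To avoid this loss we split the correlations between one copy and the other $n$ according to the eigenvalues of $\sigma$. At eigenvalue scale $\alpha/d$, we split them again according to whether they survive depolarizing the other copies at rate $\alpha$. Those that do not survive are charged to an entropy difference, which is only $\widetilde O(n\alpha)$ in total. Those that survive could be predicted from $O(dn/\alpha)$ further shadows, and are charged to the decrease of $\log\det\sigma$. In both cases the powers of $\alpha$ cancel.

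\paragraph{Hiding a signal in a hole}
For the lower bounds we add a small Pauli signal to a random state of rank $r\approx\sqrt N$. An entangled tester can discard the rank-$r$ part exactly. An unentangled tester would have to measure along vectors that lie very close to its kernel. A Hardy inequality on the Grassmannian shows that such vectors cannot be found without a large amount of Fisher information.

\subsection{Related work}

Besides the works above, \cite{WC26,KLMR26} study certification and tomography with joint measurements of a bounded number of copies, and \cite{ABL26} gives an $\Omega(\sqrt d)$ unentangled lower bound for nontrivial unitarily invariant properties. Adaptivity is known to help for tomography in infidelity \cite{CHLLS23} and for estimating purity \cite{LW26} and higher moments \cite{Liu26}. Dyadic eigenvalue scales appear in \cite{CHLLS23,FO24}, and filters chosen from earlier outcomes appear in \cite{PTTW26,Liu26}. Those algorithms are designed for particular functions of $\rho$. We know of no earlier improvement on $O(dN^2)$ for general $N$-copy tests with $N\ll d$.

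Conditioning on a random number of observations to remove correlations is the pinning method \cite{Mon08,RT12}. Brand\~ao and Harrow \cite{BH13a,BH13b} introduced its quantum form. Their bounds are in locally measured norms, or in trace norm with a dimension-dependent loss. Our proof also uses the universal recovery map of \cite{JRSWW18}. Inverting noise register by register is the idea behind probabilistic error cancellation \cite{TBG17}. We combine it with clipping to keep the test bounded.

Our hard instance combines the Pauli ensemble of \cite{HKP21,CCHL21} with the rank tester of \cite{OW15}, and merges tests as in the quantum OR lemma \cite{HLM17}. The use of AM--GM over a sign-flipping involution is taken from \cite{BCL20}. The Fisher information estimate is of the type introduced in \cite{GM00}.

\subsection{Miscellaneous Notation}

Throughout, $d\ge2$, logarithms are natural, and $C,c$ denote positive absolute constants. We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm. The fidelity is $F(\xi,\zeta)=\|\sqrt\xi\sqrt\zeta\|_1$. Entropy and relative entropy are $S(\xi)$ and $S(\xi\|\zeta)$. For complex $X$, $\Var X=\E|X-\E X|^2$. Identity factors in tensor products are often omitted.

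\paragraph{Roadmap}
Section~\ref{sec:strategies} sets up the estimators and proves the upper bound in Theorem~\ref{thm:nonadaptive}. Section~\ref{sec:upper} derives Theorem~\ref{thm:main} from Theorem~\ref{thm:definetti}, which is proved in Section~\ref{sec:definetti}. Section~\ref{sec:lower} proves both lower bounds.

\section{Simulation Strategies}\label{sec:strategies}

The \emph{uniform POVM} has elements $d\,uu^\dagger\,\mathrm du$, where $\mathrm du$ is the uniform probability measure on unit vectors. The \emph{snapshot} attached to the outcome $u$ is $Y=(d+1)uu^\dagger-I$. The following is standard, see \cite{HKP20}.

\begin{fact}\label{fact:snapshot}
For every state $\rho$ and matrix $G$, we have $\Tr Y=1$, $\E Y=\rho$ and $\E|\Tr GY|^2\le3\|G\|_{HS}^2$.
\end{fact}
\begin{proof}
The moments of a uniform vector give $\E\,uu^\dagger=(I+\rho)/(d+1)$ and, for Hermitian $G$,
\[
(d+2)\,\E(\Tr GY)^2=(d+1)(\Tr G^2+2\Tr\rho G^2)-(\Tr G+\Tr\rho G)^2+(\Tr\rho G)^2 .
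\]
This is at most $(3d+4)\Tr G^2$. For general $G$, add the bounds for its Hermitian and anti-Hermitian parts.
\end{proof}

All our estimators substitute independent estimates of a state into the registers of a test. To analyze them, define for $\xi\succeq0$ two positive semidefinite Hermitian forms on matrices:
\[
\sL_\xi(G)=\Tr(\xi G^\dagger G),\qquad \sK_\xi(G)=\Tr(\xi^{1/2}G^\dagger\xi^{1/2}G).
\]
Let $\sQ$ be either $\sL$ or $\sK$. Then $\sQ_\xi\ot\sQ_\zeta=\sQ_{\xi\ot\zeta}$. If $\xi$ is a state, then $\sQ_\xi(G)\le\|G\|^2$. Moreover $I$ is then a unit vector whose inner product with $G$ is $\Tr\xi G$, so that
\[
\sQ^0_\xi(G):=\min_{z\in\C}\sQ_\xi(G-zI)=\sQ_\xi(G)-|\Tr\xi G|^2 .
\]

\begin{lemma}\label{lem:plugin}
Let $\hat\xi_1,\dots,\hat\xi_n$ be i.i.d.\ random matrices whose mean is a state $\xi$, and put $\hat\Xi=\hat\xi_1\ot\dots\ot\hat\xi_n$. Suppose that $\Var\Tr G\hat\xi_1\le\theta\,\sQ^0_\xi(G)$ for all $G$, where $\theta\le1$.
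\begin{enumerate}
\item[(i)] For every $T$, $\Var\Tr T\hat\Xi\le\theta\|T\|^2$.
\item[(ii)] Suppose $\sQ=\sL$. Let $W$ act on a system $A$ together with the $n$ registers $B$, and let $w\succeq0$ act on $A$. Then $\hat G=\Tr_B W(I\ot\hat\Xi)$ satisfies $\E\,\sL_w(\hat G)\le\sL_{w\ot\xi^{\ot n}}(W)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $q(G)=|\Tr\xi G|^2$ and $v(G)=\Var\Tr G\hat\xi_1$. By independence, $T\mapsto\E|\Tr T\hat\Xi|^2$ is the form $(q+v)^{\ot n}$. Tensor products preserve the order of positive semidefinite forms. Expanding the product therefore gives
\[
(q+v)^{\ot n}-q^{\ot n}\le(q+\theta\sQ^0_\xi)^{\ot n}-q^{\ot n}\le\theta\,(q+\sQ_\xi^0)^{\ot n}=\theta\,\sQ_{\xi^{\ot n}},
\]
which proves (i). For (ii), $W\mapsto\E\,\sL_w(\hat G)$ is the form $\sL_w\ot(q+v)^{\ot n}\le\sL_w\ot\sL_\xi^{\ot n}$.
\end{proof}

\subsection{Non-Adaptive Simulation}\label{sec:nonadaptive}

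Let each of $\hat\xi_1,\dots,\hat\xi_N$ be the average of $k$ snapshots, so that $v(G)\le3\|G\|_{HS}^2/k$. Let $\|T\|\le1$. A term of $(q+v)^{\ot N}(T)$ with $j$ factors $v$ is at most $(3/k)^j$ times the squared Hilbert--Schmidt norm of a contraction on $j$ registers. Hence
\[
\Var\Tr T\hat\Xi\le(1+3d/k)^N-1 .
\]
Taking $k=O(dN)$ estimates $\Tr(T\rho^{\ot N})$ with any constant accuracy and confidence. When $T$ is the accepting operator of a tester, this proves the upper bound in Theorem~\ref{thm:nonadaptive}.

\subsection{Adaptive Simulation}

The adaptive algorithm uses fidelity through a variational formula. For states $\xi,\zeta$, let
\[
\Delta(\xi,\zeta)=\max_{R=R^\dagger,\ \|R\|\le1}\ 2\Tr R(\xi-\zeta)-\Tr R^2(\xi+\zeta).
\]
This is symmetric in $\xi$ and $\zeta$.

\begin{fact}\label{fact:delta}
Write $F=F(\xi,\zeta)$ and $\Delta=\Delta(\xi,\zeta)$.
\begin{enumerate}
\item[(i)] For every Hermitian $R$, $|\Tr R(\xi-\zeta)|^2\le4(1-F)\Tr R^2(\xi+\zeta)$.
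\item[(ii)] $2(1-F)\le\Delta\le4(1-F)$.
\item[(iii)] If $0\preceq R\preceq I$, then $\Tr R\xi\le2\Tr R\zeta+2\Delta$.
\item[(iv)] A maximizer $R$ satisfies $\Tr R^2(\xi+\zeta)\le\Delta\le2\Tr R(\xi-\zeta)$.
\end{enumerate}
\end{fact}
\begin{proof}
By Uhlmann's theorem there are purifications $a,b$ with $\|a-b\|^2=2(1-F)$. Writing $\Tr R(\xi-\zeta)=(a-b)^\dagger Ra+b^\dagger R(a-b)$ gives (i), and (i) gives the upper bound in (ii). For the lower bound, take a basis in which the outcome distributions $p,q$ satisfy $\sum_i\sqrt{p_iq_i}=F$ \cite{FC95}. The diagonal matrix with entries $(p_i-q_i)/(p_i+q_i)$ has value $\sum_i(p_i-q_i)^2/(p_i+q_i)\ge2(1-F)$. For (iii), substitute $R/2$ and use $R^2\preceq R$. For (iv), comparing $R$ with $sR$ for $s<1$ shows that $\Tr R(\xi-\zeta)\ge\Tr R^2(\xi+\zeta)$.
\end{proof}

\section{An Adaptive Simulation of Every Test}\label{sec:upper}

In this section we prove Theorem~\ref{thm:main}, assuming Theorem~\ref{thm:definetti}. The first lemma shows that noise which avoids the holes can be tolerated.

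\begin{definition}
Let $\rho$ be a random state and $\omega_n=\E\rho^{\ot n}$. A state $\tau$ is \emph{$(n,\delta)$-safe} if
\[
\Tr R(\tau\ot\omega_n)\le2\Tr R\,\omega_{n+1}+\delta\|R\|\qquad\text{for all }R\succeq0 .
\]
\end{definition}

\begin{lemma}\label{lem:clip}
Let $\tau$ be $(2N,\delta)$-safe, let $L\ge1$, and let $0<\eta\le\min\{1/10,\ 1/(3L^2N\delta)\}$. Put $\xi_\rho=(1-\eta)\rho+\eta\tau$. For every Hermitian $T$ on $N$ registers with $\|T\|\le1$, there is a Hermitian $T'$ on $2N$ registers such that $\|T'\|\le L$ and
\[
\E_\rho\big|\Tr T'\xi_\rho^{\ot2N}-\Tr T\rho^{\ot N}\big|\le1/L .
\]
\end{lemma}
\begin{proof}
Call a register \emph{clean} if it holds $\rho$ and \emph{noisy} if it holds $\xi_\rho$. We construct $T_0=T,T_1,\dots,T_N=T'$, each of norm at most $L$, where $T_k$ acts on $N-k$ clean and $2k$ noisy registers. Brackets $\langle\cdot\rangle$ denote the expectation in this product state, averaged over $\rho$. A subscript specifies the state of the register being processed.

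Let $H=T_k$ and pick a clean register $A$. Define
\[
\widetilde H=\frac{H-\eta\Tr_A(\tau H)}{1-\eta},\qquad H^+=\frac{\widetilde H^{(1)}+\widetilde H^{(2)}}2 .
\]
Here $A$ is replaced by two noisy registers, and $\widetilde H^{(i)}$ uses the $i$th of them. Let $T_{k+1}$ be $H^+$ with its eigenvalues clipped to $[-L,L]$. None of these operators depends on $\rho$.

For the analysis, put $\bar H=\Tr_A(\rho H)$ and $v=\langle(H-\bar H)^2\rangle_\rho$, so that $\langle H^2\rangle=\langle\bar H^2\rangle+v$. Since $\Tr_A(\xi_\rho\widetilde H)=\bar H$, the operators $H^+$ and $H$ have the same expectation for every $\rho$. The cross terms vanish in the second moment, so
\[
\langle(H^+)^2\rangle=\langle\bar H^2\rangle+\tfrac12\langle(\widetilde H-\bar H)^2\rangle_{\xi_\rho}.
\]
Among Hermitian operators $H'$ that act trivially on $A$, the choice $H'=\bar H$ minimizes $\langle(\widetilde H-H')^2\rangle_{\xi_\rho}$. One such $H'$ has $\widetilde H-H'=(H-\bar H)/(1-\eta)$. Thus
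\[
\langle(\widetilde H-\bar H)^2\rangle_{\xi_\rho}\le\frac{(1-\eta)v+\eta\langle(H-\bar H)^2\rangle_\tau}{(1-\eta)^2}.
\]

To bound the last term, add a clean register $A'$ and let $R=(H^{(A)}-H^{(A')})^2$. Then
\[
\|R\|\le4L^2,\qquad\langle R\rangle_\rho=2v,\qquad\langle R\rangle_\tau=v+\langle(H-\bar H)^2\rangle_\tau .
\]
There are at most $2N$ registers besides $A$, and each is the image of a copy of $\rho$ under a fixed channel. So safety applies, and gives $\langle(H-\bar H)^2\rangle_\tau\le3v+4L^2\delta$. Since $\eta\le1/10$, we conclude that
\begin{equation}\label{eq:step}
\langle(H^+)^2\rangle\le\langle\bar H^2\rangle+\frac{(1+2\eta)v+4\eta L^2\delta}{2(1-\eta)^2}\le\langle T_k^2\rangle+3\eta L^2\delta .
\end{equation}

If $y$ is the real number $x$ clipped to $[-L,L]$, then $|x-y|\le(x^2-y^2)/(2L)$. So passing from $T_k$ to $T_{k+1}$ changes the expectation, in mean absolute value over $\rho$, by at most
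\[
\frac{\langle(H^+)^2\rangle-\langle T_{k+1}^2\rangle}{2L}.
\]
By \eqref{eq:step}, these errors telescope to at most $(1+3N\eta L^2\delta)/(2L)\le1/L$.
\end{proof}

The second lemma gives a measurement whose statistical error has the shape of $\tau$.

\begin{lemma}\label{lem:filter}
Let $\tau\succeq\nu I/d$ be a state. There is a POVM whose outcome determines a Hermitian matrix $X$ such that, for every state $\rho$ and matrix $G$,
\[
\E X=\rho,\qquad\Var\Tr GX\le3\sqrt{d/\nu}\,\Tr(\tau^{-1/2}\rho)\,\sK^0_\tau(G).
\]
\end{lemma}
\begin{proof}
Attempt the filter $V=(\nu/d)^{1/4}\tau^{-1/4}\preceq I$. It succeeds with probability $\pi=\Tr V^2\rho$ and then leaves the state $V\rho V/\pi$. On success, take a snapshot $Y$ and set $X_0=V^{-1}YV^{-1}$. On failure, set $X_0=0$. By Fact~\ref{fact:snapshot}, $\E X_0=\rho$ and
\[
\E|\Tr GX_0|^2\le3\pi\|V^{-1}GV^{-1}\|_{HS}^2=3\sqrt{d/\nu}\,\Tr(\tau^{-1/2}\rho)\,\sK_\tau(G).
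\]
Let $X=X_0+(1-\Tr X_0)\tau$. Then $\Tr GX-\Tr G\tau=\Tr\big((G-\Tr(\tau G)I)X_0\big)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Implied constants may depend on $\beta$, and we assume $\beta<1$. Set
\[
M_1=\lceil4dN^{5/3}\log(dN)\rceil,\qquad\nu=\frac{C_1\log^2(dN)}{\beta N^{2/3}},\qquad L=\beta^{-2},\qquad\eta=\frac1{10L^2N\nu},
\]
where $C_1$ is a large absolute constant. If $\nu>1/2$, then $N^{1/3}=O(\log(dN))$ and Section~\ref{sec:nonadaptive} already proves the theorem. So assume $\nu\le1/2$. Suppose first that $\rho$ is drawn from a known prior.

\emph{First batch.} Choose $t$ uniformly from $\{0,\dots,M_1-1\}$ and take $t$ snapshots. Let $\omega_n=\omega_n^{(t)}$ and $\sigma=\omega_1$. By Theorem~\ref{thm:definetti} with $n=2N$, Fact~\ref{fact:delta}(ii) and Markov's inequality,
\[
\Delta(\omega_{2N+1},\sigma\ot\omega_{2N})\le\nu
\]
except with probability $\beta$. In that case, Fact~\ref{fact:delta}(iii) shows that $\tau=(1-\nu)\sigma+\nu I/d$ is $(2N,3\nu)$-safe for the posterior. Construct $T'$ as in Lemma~\ref{lem:clip}. Also $\Tr(\tau^{-1/2}\sigma)\le2\Tr\tau^{1/2}\le2\sqrt d$. So, except with a further probability $2\beta$,
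\begin{equation}\label{eq:good}
\big|\Tr T'\xi_\rho^{\ot2N}-\Tr T\rho^{\ot N}\big|\le\beta\qquad\text{and}\qquad\Tr(\tau^{-1/2}\rho)\le2\sqrt d/\beta .
\end{equation}

\emph{Second batch.} For $i=1,\dots,2N$, let $\bar X_i$ be the average of $k$ fresh outcomes of Lemma~\ref{lem:filter}, and let $\hat\xi_i=(1-\eta)\bar X_i+\eta\tau$. Output $\Tr T'(\hat\xi_1\ot\dots\ot\hat\xi_{2N})$.

Condition on $\rho$ and the first batch, and assume \eqref{eq:good}. The output has mean $\Tr T'\xi_\rho^{\ot2N}$. Since $\xi_\rho\succeq\eta\tau$ and the square root is operator monotone, $\sK_{\xi_\rho}\ge\eta\sK_\tau$, and therefore $\sK^0_{\xi_\rho}\ge\eta\sK^0_\tau$. So the hypothesis of Lemma~\ref{lem:plugin} holds with $\sQ=\sK$ and
\[
\theta=\frac{6d}{\beta k\eta\sqrt\nu}.
\]
Choose $k=O(dN\sqrt\nu)$ so that $\theta L^2\le\beta^3$. By Chebyshev's inequality, the output is within $\beta$ of its mean except with probability $\beta$. Altogether the error is at most $2\beta$ except with probability $4\beta$. The number of copies is at most
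\[
M=M_1+2Nk=O\big(dN^{5/3}\log(dN)\big).
\]

\emph{Removing the prior.} Fix a finite $\beta/(M+N)$-net of the states in trace norm. Associate to each two-batch algorithm with $M$ copies its vector of failure probabilities on the net. These vectors form a convex set, and for every prior on the net one of them has average at most $4\beta$. By the minimax theorem, some algorithm fails with probability at most $5\beta$ at every point of the net. Moving from a state to its nearest net point changes the target, and the law of the output, by at most $\beta$ each. Rescaling $\beta$ finishes the proof.
\end{proof}

\section{A de Finetti Theorem in Fidelity}\label{sec:definetti}

In this section we prove Theorem~\ref{thm:definetti}. Let $J=\lfloor\log_2(M/dn)\rfloor$, let $\alpha_j=2^{-j}$ for $0\le j\le J$, and let $\lambda=\alpha_J\le2dn/M$.

Fix $t$ and the first $t$ outcomes. Until the final proof, all expectations are conditional on them. Abbreviate
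\[
\sigma=\omega_1^{(t)},\qquad\omega=\omega_n^{(t)},\qquad\Omega=\omega_{n+1}^{(t)},\qquad s=\sigma+\lambda I/d,\qquad\Delta=\Delta(\Omega,\sigma\ot\omega).
\]
We call the first register $A$ and the other $n$ registers $B$. Let $R$ attain $\Delta$. By Fact~\ref{fact:delta}(iv),
\begin{equation}\label{eq:R}
\Tr R^2(s\ot\omega)\le\Delta+\lambda,\qquad\Delta\le2\Tr R(\Omega-\sigma\ot\omega).
\end{equation}

Let $Q_j$ be the spectral projector of $s$ for the interval $[\alpha_j/d,\infty)$, acting on $A$, and let $Q_{-1}=0$. Since $Q_J=I$,
\[
R=\sum_{j=0}^JR_j,\qquad\text{where }R_j=Q_jRQ_j-Q_{j-1}RQ_{j-1}.
\]
Let $\Lambda_j$ apply the channel $\rho\mapsto(1-\alpha_j)\rho+\alpha_jI/d$ to each register of $B$. We use the following result.

\begin{theorem}[\cite{JRSWW18}]\label{thm:recovery}
For every state $\omega$ and channel $\Lambda$, there is a channel $\cR$ such that $\cR\Lambda\omega=\omega$ and, for every state $\xi$ supported within the support of $\omega$,
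\[
S(\xi\|\omega)-S(\Lambda\xi\|\Lambda\omega)\ge-2\log F(\xi,\cR\Lambda\xi).
\]
\end{theorem}

Let $\cR_j$ be this channel for $\omega$ and $\Lambda_j$, and put $\Omega_j=(\mathrm{id}\ot\cR_j\Lambda_j)\Omega$. We treat $\Omega-\Omega_j$ and $\Omega_j-\sigma\ot\omega$ separately.

\subsection{Fragile Correlations}

Let $Y$ be the next snapshot, and let $\omega'=\omega_n^{(t+1)}$ be the updated state of $B$. Define
\[
a_j=\E\big[S(\omega'\|\omega)-S(\Lambda_j\omega'\|\Lambda_j\omega)\big].
\]

\begin{lemma}\label{lem:fragile}
$|\Tr R_j(\Omega-\Omega_j)|^2\le12\,(\Delta+\lambda)\,d\,a_j/\alpha_j$.
\end{lemma}
\begin{proof}
Since $\E[Y\mid\rho]=\rho$, we have $\Omega=\E[Y\ot\rho^{\ot n}]=\E[Y\ot\omega']$. Let $H=\Tr_A R_j(Y\ot I)$, a Hermitian operator on $B$. Then
\[
\Tr R_j(\Omega-\Omega_j)=\E\Tr H(\omega'-\cR_j\Lambda_j\omega').
\]
Theorem~\ref{thm:recovery} gives $2\,\E[1-F(\omega',\cR_j\Lambda_j\omega')]\le a_j$. By Fact~\ref{fact:delta}(i) and Cauchy--Schwarz,
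\[
|\Tr R_j(\Omega-\Omega_j)|^2\le2a_j\,\E\Tr H^2(\omega'+\cR_j\Lambda_j\omega')=2a_j\,\E\Tr H^2(\rho^{\ot n}+\cR_j\Lambda_j\rho^{\ot n}).
\]

For any vector $\phi$, each coordinate of $H\phi$ is a linear function of $Y$. Applying Fact~\ref{fact:snapshot} to these coordinates gives $\E[H^2\mid\rho]\preceq3\Tr_AR_j^2$. This bound does not depend on $\rho$, and both $\rho^{\ot n}$ and $\cR_j\Lambda_j\rho^{\ot n}$ have mean $\omega$. So the right side above is at most $12a_j\Tr R_j^2(I\ot\omega)$.

In an eigenbasis of $s$, the block matrix $R_j$ is obtained from $RQ_j$ by deleting some blocks. Hence
\[
\Tr R_j^2(I\ot\omega)\le\Tr R^2(Q_j\ot\omega)\le(d/\alpha_j)\Tr R^2(s\ot\omega),
\]
and \eqref{eq:R} finishes the proof.
\end{proof}

\subsection{Robust Correlations}

Imagine taking $m_j=n\lceil3d/\alpha_j\rceil$ further snapshots. They are used only in the analysis. Let $\sigma'$ be the resulting posterior mean, let $s'=\sigma'+\lambda I/d$, and define
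\[
b_j=\E[\log\det s-\log\det s'].
\]

\begin{lemma}\label{lem:robust}
$|\Tr R_j(\Omega_j-\sigma\ot\omega)|^2\le80\,(\Delta+\lambda)\,\alpha_jb_j/d$.
\end{lemma}
\begin{proof}
By concavity, $b_j\ge0$. The channel $\Lambda_0$ is constant, so $\Omega_0=\sigma\ot\omega$, and we may assume $j\ge1$. Put
\[
P=Q_j-Q_{j-1},\qquad\bar Q=Q_{j-1}+P/2,\qquad W=PR\bar Q .
\]
Then $R_j=W+W^\dagger$, $\|W\|\le1$ and $\|Ps\|\le2\alpha_j/d$.

Let $\xi=(1-\alpha_j)\rho+\alpha_jI/d$ and $W'=(\mathrm{id}\ot\cR_j^\dagger)W$. Since $\cR_j\Lambda_j\omega=\omega$,
\[
\Tr W(\Omega_j-\sigma\ot\omega)=\E\Tr W'\big((\rho-\sigma)\ot\xi^{\ot n}\big).
\]
Split the new snapshots into $n$ equal groups, with averages $\bar Y_1,\dots,\bar Y_n$. Put
\[
\hat\xi_i=(1-\alpha_j)\bar Y_i+\alpha_jI/d,\qquad\hat G=\Tr_BW'(I\ot\hat\xi_1\ot\dots\ot\hat\xi_n).
\]
Given $\rho$, the $\hat\xi_i$ are independent with mean $\xi$. Also $\hat G$ is a function of the snapshots, and $\hat G=P\hat G$. Therefore
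\[
\Tr W(\Omega_j-\sigma\ot\omega)=\E\Tr\hat G(\rho-\sigma)=\E\Tr\hat G(s'-s)P .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
|\Tr W(\Omega_j-\sigma\ot\omega)|^2\le\E\,\sL_{s+s'}(\hat G)\cdot\E\Tr\big[P(s'-s)(s+s')^{-1}(s'-s)\big].
\end{equation}

\emph{The first factor.} We have $\Tr\hat\xi_i=1$ and $\xi\succeq\alpha_jI/d$. So, given $\rho$, Fact~\ref{fact:snapshot} yields
\[
\Var\Tr G\hat\xi_i\le(\alpha_j/d)\min_z\|G-zI\|_{HS}^2\le\sL^0_\xi(G).
\]
Since $\hat G$ is a function of the snapshots, we may replace $s+s'$ by $w=\sigma+\rho+2\lambda I/d$ inside the expectation. Apply Lemma~\ref{lem:plugin}(ii) for each $\rho$, and then the Kadison--Schwarz inequality $W'^\dagger W'\preceq(\mathrm{id}\ot\cR_j^\dagger)(W^\dagger W)$. This gives
\[
\E\,\sL_{s+s'}(\hat G)\le\Tr W^\dagger W(\sigma\ot\omega)+\Tr W^\dagger W\Omega_j+2\lambda .
\]
The first term is at most $\Tr R^2(\bar Q\sigma\bar Q\ot\omega)\le\Delta$. For the second, apply Fact~\ref{fact:delta}(iii) to the operator $(\mathrm{id}\ot\cR_j\Lambda_j)^\dagger(W^\dagger W)$. It bounds the second term by $2\Tr W^\dagger W(\sigma\ot\omega)+2\Delta\le4\Delta$. So the first factor in \eqref{eq:cs} is at most $5(\Delta+\lambda)$.

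\emph{The second factor.} Write $s'=s^{1/2}(I+X)s^{1/2}$, so that $\E X=0$. For $x>-1$ we have $x^2/(2+x)\le2(x-\log(1+x))$. As $P$ commutes with $s$, the second factor equals
\[
\E\Tr\big[PsX^2(2I+X)^{-1}\big]\le\frac{4\alpha_j}d\,\E\Tr\big(X-\log(I+X)\big)=\frac{4\alpha_jb_j}d .
\]
Passing from $W$ to $R_j=W+W^\dagger$ costs a further factor of $4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:definetti}]
By \eqref{eq:R} and the two lemmas, $\Delta\le2\sqrt{\Delta+\lambda}\;Z$, where
\[
Z=\sum_{j=0}^J\Big(\sqrt{12da_j/\alpha_j}+\sqrt{80\alpha_jb_j/d}\Big).
\]
By AM--GM and Cauchy--Schwarz,
\begin{equation}\label{eq:pointwise}
\Delta\le\lambda+4Z^2\le\lambda+C(J+1)\sum_{j=0}^J\Big(\frac{da_j}{\alpha_j}+\frac{\alpha_jb_j}d\Big).
\end{equation}
We now average over $t$ and the outcomes.

Let $\Phi_j(\omega)=S(\Lambda_j\omega)-S(\omega)$. Since $\E\omega'=\omega$, the quantity $a_j$ is the expected increase of $\Phi_j$ in one step. We have $\Phi_j\ge0$ because $\Lambda_j$ is unital. The channel $\Lambda_j$ replaces a random set of registers by maximally mixed ones. The choice of this set has entropy at most $n\alpha_j\log(e/\alpha_j)$. By the Araki--Lieb inequality, each replacement adds at most $2\log d$ to the entropy. Thus $\Phi_j\le n\alpha_j\log(ed^2/\alpha_j)$, and telescoping gives
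\[
\E\,a_j\le\frac{Cn\alpha_j\log M}M .
\]

Next, $f(t)=\E\log\det(\omega_1^{(t)}+\lambda I/d)$ is defined for all $t\ge0$, and takes values in an interval of length at most $d\log(2/\lambda)$. Since $m_j\le4dn/\alpha_j$,
\[
\E\,b_j=\frac1M\sum_{t<M}\big(f(t)-f(t+m_j)\big)\le\frac{m_jd\log(2/\lambda)}M\le\frac{Cd^2n\log M}{\alpha_jM}.
\]
So each summand in \eqref{eq:pointwise} has mean $O(dn\log M/M)$. As $J=O(\log M)$, the theorem follows from Fact~\ref{fact:delta}(ii).
\end{proof}

\section{Proof of the Lower Bounds}\label{sec:lower}

\subsection{Lower Bound Instance}

By restricting to a subspace, we may assume that $d$ is a power of two. Let $\mathcal P$ be the set of non-identity Pauli matrices together with their negatives.

\begin{construction}\label{con:hard}
For a projector $\Pi$ of rank $r\ge2$, a matrix $P\in\mathcal P$ and $0<\epsilon\le1/2$, let
\[
\rho_\Pi=(1-\epsilon)\frac\Pi r+\epsilon\frac Id,\qquad\rho_{\Pi,P}=(1-\epsilon)\frac\Pi r+\epsilon\frac{I+P}d .
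\]
Call $\Pi$ \emph{generic} if $\|\Pi P\Pi\|\le1/2$ for all $P\in\mathcal P$. Let $\mathcal S_0$ consist of the states $\rho_\Pi$ with $\Pi$ generic, and let $\mathcal S_1$ consist of all the states $\rho_{\Pi,P}$.
\end{construction}

If $d$ is large and $r\le c_0d$ for a small constant $c_0\le1/4$, then a Haar-random $\Pi$ is generic with probability at least $0.99$. Indeed, by concentration on the sphere, a uniform unit vector $x$ has $|x^\dagger Px|>1/4$ with probability at most $2e^{-cd}$. Take a union bound over $\mathcal P$ and over a $1/4$-net, of size $81^r$, of the unit sphere in the range of $\Pi$.

We need one standard fact about weak Schur sampling, see \cite{OW15}. It follows from the RSK correspondence and Schensted's theorem.

\begin{fact}\label{fact:rsk}
Weak Schur sampling is a projective measurement on $(\C^d)^{\ot n}$ that commutes with permutations of the registers and with every $U^{\ot n}$. Its outcome is a Young diagram. Let $w\in[d]^n$ be an exchangeable random word. On the corresponding mixture of product basis states, the number of rows is distributed as the length of a longest strictly decreasing subsequence of $w$.
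\end{fact}

\begin{lemma}\label{lem:tester}
Let $d$ be large, $\log d\le r\le c_0d$ and $\epsilon=(\log d)/r^2$. Then $(\mathcal S_0,\mathcal S_1)$ has an entangled tester with $n=C_0r^2$ copies, for an absolute constant $C_0$.
\end{lemma}
\begin{proof}
Fix $P\in\mathcal P$ and let $E=(I-P)/2$. Measure every copy with $\{E,I-E\}$, and apply weak Schur sampling to the copies with outcome $E$. Let $A_P$ be the projector onto the event that the diagram has at most $r$ rows. Since $E\rho_{\Pi,P}E$ has rank at most $r$, the state $\rho_{\Pi,P}^{\ot n}$ is supported in $A_P$.

Now let $\Pi$ be generic, so that $\Pi E\Pi\succeq\Pi/4$. Then $E\rho_\Pi E$ has $r$ eigenvalues that are at least $1/(8r)$. Its other nonzero eigenvalues sum to $(d/2-r)\epsilon/d\ge\epsilon/4$. Label the former $1,\dots,r$. Consider the i.i.d.\ word of length $n$ whose letter probabilities are the eigenvalues, with blanks for the discarded copies.

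The first half of this word contains a letter larger than $r$, except with probability $e^{-\epsilon n/8}$. Scan the second half for the letters $r,r-1,\dots,1$ in order. By a Chernoff bound, the scan fails with probability at most $e^{-n/(128r)}$. When both searches succeed, the diagram has more than $r$ rows. So $\Tr A_P\rho_\Pi^{\ot n}\le2d^{-C_0/128}$. For large $C_0$, the operator $H=\sum_PA_P$ therefore has $\Tr H\rho_\Pi^{\ot n}\le1/100$.

Let $T$ be the spectral projector of $H$ for $[1/10,\infty)$, and output $1$ on the outcome $T$. On $\mathcal S_0$, the error is at most $1/10$ by Markov's inequality. On $\rho_{\Pi,P}$, it is at most
\[
\|A_P(I-T)A_P\|=\|(I-T)A_P(I-T)\|\le\|(I-T)H(I-T)\|\le1/10.\qedhere
\]
\end{proof}

\subsection{A Hardy Inequality for Adaptive Measurements}

As usual, we may fix the randomness of an unentangled tester and refine its POVMs to have rank one. Each POVM is then a measure $\mu$ on unit vectors with $\int xx^\dagger\mathrm d\mu=I$, and has total mass $d$. Under $\rho_\Pi$, the outcome has density
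\[
p(x)=\gamma f(x)+\epsilon/d,\qquad\text{where }f(x)=x^\dagger\Pi x\text{ and }\gamma=(1-\epsilon)/r .
\]

\begin{lemma}\label{lem:hardy}
Let $\Pi$ be Haar-random, and let $x_1,x_2,\dots$ be the outcomes of an adaptive tester on $\rho_\Pi$. For every $t\ge0$,
\[
\E\,p(x_{t+1})^{-2}\le8d^2+4td/r^2 .
\]
For a nonadaptive tester, the bound $8d^2$ holds for every $t$.
\end{lemma}
\begin{proof}
We start with an integration by parts. Let $h$ be a rational function of the entries of $\Pi$, with no pole on the projectors of rank $r$, and let $Dh$ be its complex-linear differential. Differentiating $\E\,h(e^{i\theta A}\Pi e^{-i\theta A})$ at $\theta=0$ gives $\E\,Dh(A\Pi-\Pi A)=0$ for Hermitian $A$. By linearity this holds for all $A$.

Fix a unit vector $x$. Apply this identity to the function $(x^\dagger\Pi e_i)h$ with $A=xe_i^\dagger$, and sum over $i\in[d]$. With $\Pi^\perp=I-\Pi$ and $f=f(x)$, we obtain
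\begin{equation}\label{eq:ibp}
\E\big[(r-d\cdot f)h+Dh(\Pi^\perp xx^\dagger\Pi)\big]=0 .
\end{equation}

Fix $x_1,\dots,x_t$. The posterior density of $\Pi$ is proportional to $\cL=\prod_{i\le t}p(x_i)$. Write $\E_t$ for the posterior expectation, and define the score
\[
\Gamma=\gamma\sum_{i\le t}\frac{\Pi x_ix_i^\dagger\Pi^\perp}{p(x_i)}.
\]
In the direction $\Pi^\perp xx^\dagger\Pi$, the derivative of $\cL$ is $\cL\cdot x^\dagger\Gamma x$, and the derivative of $p=p(x)$ is $\gamma f(1-f)$. So \eqref{eq:ibp} with $h=\cL/p$ reads
\[
\E_t\Big[\frac{r-d\cdot f}p-\frac{\gamma f(1-f)}{p^2}+\frac{x^\dagger\Gamma x}p\Big]=0 .
\]
We have $\gamma f\le p$ and $|x^\dagger\Gamma x|\le\sqrt f\,\|\Gamma x\|$. Hence
\[
(r-1)\,\E_t[1/p]\le d/\gamma+\sqrt{\E_t[1/p]\cdot\E_t\|\Gamma x\|^2/\gamma}.
\]
AM--GM now gives the Hardy inequality
\[
\E_t\frac1{p(x)}\le\frac{2d}{\gamma(r-1)}+\frac{\E_t\|\Gamma x\|^2}{\gamma(r-1)^2}.
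\]
Integrate over $x$ against the next POVM, which is determined by $x_1,\dots,x_t$, and then average over these outcomes. Since $\gamma(r-1)\ge1/4$,
\[
\E\,p(x_{t+1})^{-2}=\E\int\frac{\mathrm d\mu}p\le8d^2+\frac{4\,\E\|\Gamma\|_{HS}^2}{\gamma r^2}.
\]

Given $\Pi$, the summands of $\Gamma$ are martingale differences, because $\Pi(\int xx^\dagger\mathrm d\mu)\Pi^\perp=0$. Each has second moment $\gamma^2\int f(1-f)/p\,\mathrm d\mu\le\gamma d$. So $\E\|\Gamma\|_{HS}^2\le t\gamma d$, which proves the first claim. For a nonadaptive tester, the case $t=0$ applies to each measurement separately.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and of the lower bound in Theorem~\ref{thm:nonadaptive}]
Consider a tester with $M$ copies. The law of its outcomes under $\rho_{\Pi,\pm P}$ has density $\prod_{t\le M}(1\pm g_t)$ with respect to their law under $\rho_\Pi$, where
\[
g_t=\frac{\epsilon\,x_t^\dagger Px_t}{d\,p(x_t)}\in[-1,1].
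\]
By AM--GM, the average of these two densities is at least $\prod_t\sqrt{1-g_t^2}\ge1-\sum_tg_t^2$.

Let $\Pi$ be Haar-random and let $P$ be uniform in $\mathcal P$. For every unit vector $x$, $\E_P(x^\dagger Px)^2=1/(d+1)$. Under $\rho_\Pi$ the outcomes are independent of $P$. So the total variation distance between the two mixtures of outcome laws is at most
\[
\sum_{t\le M}\E\,g_t^2\le\frac{\epsilon^2}{d^3}\sum_{t\le M}\E\,p(x_t)^{-2}\le\frac{8\epsilon^2M}d+\frac{2\epsilon^2M^2}{d^2r^2}
\]
by Lemma~\ref{lem:hardy}. The last term is absent for nonadaptive testers. A correct tester makes this distance at least $1/3-0.01$. Thus nonadaptive testers need $M=\Omega(d/\epsilon^2)$, and adaptive testers need $M=\Omega(\min\{d/\epsilon^2,\ dr/\epsilon\})$.

Increase $C_0$ so that $C_0\ge c_0^{-2}$, and take $r=\lfloor\sqrt{N/(4C_0)}\rfloor$ and $\epsilon=(\log d)/r^2$. In the stated range of $N$ we have $\log d\le r\le c_0d$, even after rounding $d$ down to a power of two. So Lemma~\ref{lem:tester} applies, and $\epsilon\le1/r$. The two bounds become $\Omega(dN^2/\log^2d)$ and $\Omega(dN^{3/2}/\log d)$.
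\end{proof}

\appendix

\section{Optimality of Theorem~\ref{thm:definetti}}\label{app:optimal}

\begin{proposition}
Let $C\le n\le d^2$ and $M\ge dn$. There is a prior such that, after any $t\le M$ adaptive rank-one measurements,
\[
\E\Big[1-F\big(\omega_{n+1}^{(t)},\ \omega_1^{(t)}\ot\omega_n^{(t)}\big)\Big]\ge c\,dn/M .
\]
\end{proposition}
\begin{proof}
Use the prior $\rho_\Pi$ with $\Pi$ Haar-random of rank $r=\lfloor\sqrt n/10\rfloor$, and with $\epsilon$ sufficiently small. Let $\sigma=\omega_1^{(t)}$. Apply Lemma~\ref{lem:hardy} with the next measurement taken in an eigenbasis of $\sigma$. Jensen's inequality gives
\[
\E\Tr\sigma^{-1}\le8d^2+4Md/r^2=O(Md/n).
\]
The quantity $\Tr\sigma\Pi^\perp$ is at least the sum of the $d-r$ smallest eigenvalues of $\sigma$. By Cauchy--Schwarz, this sum is at least $(d-r)^2/\Tr\sigma^{-1}$. Hence $\E\Tr\sigma\Pi^\perp=\Omega(dn/M)$.

Let $R$ be the projector onto the Young diagrams with more than $r$ rows, on $n+1$ registers. Then $\Tr R\rho_\Pi^{\ot(n+1)}\le(n+1)\epsilon$. To compute $\Tr R(\sigma\ot\rho_\Pi^{\ot n})$, the symmetries of $R$ let us dephase $\sigma$ in an eigenbasis of $\Pi$ and move it to a uniformly random position. Fact~\ref{fact:rsk} then applies.

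With probability at least $\frac13\Tr\sigma\Pi^\perp$, this position lies in the first half of the word and holds a letter larger than $r$. Given that, the second half contains $r,r-1,\dots,1$ in order with probability at least $1/2$. By Fact~\ref{fact:delta}(iii),
\[
2\,\E\Delta\big(\omega_{n+1}^{(t)},\sigma\ot\omega_n^{(t)}\big)\ge\tfrac16\E\Tr\sigma\Pi^\perp-2(n+1)\epsilon=\Omega(dn/M).
\]
The claim follows from Fact~\ref{fact:delta}(ii).
\end{proof}

\end{document}
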